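# Mesh- and Horizon-Independent Feasible Sequential Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number of outer iterations of Feasible Sequential Linear Programming (FSLP) depends on the number $N$ of stages of an optimal control problem. The method is known to be slow at under determined solutions, and it is shown that the step acceptance test makes it slower as $N$ grows. On every uniformly regular problem whose number of degrees of freedom is proportional to $N$, there are starting points arbitrarily close to the solution from which the ratio test forces $\Omega(N)$ iterations for a fixed reduction of the error. This holds with or without Anderson acceleration. The dependence on $N$ disappears if every step is accepted, the trust-region of the states is narrowed by a fixed factor, and the radius decreases geometrically. The iterates then converge locally and R-linearly in the maximum norm, with a rate and a region of convergence that depend neither on the mesh size nor on the horizon length. This result covers nonlinear problems with mixed path constraints and boundary constraints. It needs no strict complementarity and also applies to plain sequential linear programming. The assumptions of both theorems are verified for a time-optimal motion problem with a Euclidean speed bound.

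## 1. Introduction

Sequential Linear Programming (SLP) goes back to Griffith and Stewart (1961) and needs only first derivatives and a solver for linear programs (LPs). It converges quadratically at solutions that are fully determined by the active constraints (Messerer et al., 2021). Kiessling et al. (2022) combined it with the feasible trust-region framework of Wright and Tenny (2004) and the zero-order iterations of Bock et al. (2007). The resulting method, FSLP, can be stopped early at a feasible point. Kiessling et al. (2023) added Anderson acceleration to its inner iterations, giving AA($d$)-FSLP, and Frey et al. (2026) studied this acceleration for methods of sequential quadratic programming type.

Much less is known in the under determined case. Kiessling et al. (2023) observed slow outer convergence there, and attributed the savings in outer iterations of their method to longer steps. Ferris and Zavriev (1996) proved linear convergence of an SLP method with an Armijo rule for the radius. Without constraints, SLP is sign gradient descent, whose linear-rate bounds involve the sum of all coordinatewise curvatures and so deteriorate with the dimension (Balles et al., 2020; Leplat et al., 2025). In contrast, Newton and gradient projection methods satisfy mesh-independence principles (Allgower et al., 1986; Kelley and Sachs, 1992; Dontchev et al., 2000). We are not aware of such a principle for SLP at under determined solutions.

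In this paper, we prove that the ratio test rules out such a principle, and that one holds for a geometric radius schedule without the test. At an under determined solution, an LP step moves a fixed fraction of all variables to the boundary of the trust-region, even those that are already optimal. The test weighs the progress at one inaccurate stage against the oscillation of all $N$ stages, and forces a very small radius. The oscillation itself is harmless: we show that an LP solution decreases, up to a small error, a localized copy of the objective at every stage simultaneously.

Several tools are borrowed. Geometric step lengths come from subgradient methods (Goffin, 1977), and oscillating sign descent on a separable quadratic is studied by Kunstner and Bach (2025). Conjugation by exponential weights is due to Combes and Thomas (1973) and is related to the decay of sensitivity in optimal control (Na and Anitescu, 2020; Shin et al., 2022). Comparing a minimizer with a cut-off competitor is the classical argument behind Caccioppoli's inequality.

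Section 2 sets up the problem and the method. Section 3 proves the uniform rate, and Section 4 proves the lower bound. Section 5 gives two examples, and Section 6 concludes.

## 2. Feasible Sequential Linear Programming

We first state the problem class and the assumptions. We then define a notion of step that covers SLP and its feasible variants.

### 2.1 Notation & Problem Formulation

Let $0<h\le1$ and $T:=Nh\ge1$. The vector $w\in\mathbb R^{n_w}$ consists of the stages $w_i=(x_i,u_i)$ for $0\le i<N$ and $w_N=x_N$. We consider

$$
\begin{aligned}
\min_w\ \ & c^\top w\\
\text{s.t.}\ \ &(x_{i+1}-x_i)/h-f_i(w_i)=0,\quad g_i(w_i)\le0,\quad 0\le i<N,\\
&b_0(x_0)\le0,\quad b_N(x_N)\le0 .
\end{aligned}\tag{1}
$$

Any component of $g_i,b_0,b_N$ may be an equality instead. Here $f_i$ is the increment function of a one-step integrator. A running cost is modeled by a slack control, and a free final time by a constant state. Let $n$ bound the dimensions of $w_i,g_i,b_0,b_N$.

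We write the constraints as $G(w)\in\mathcal K$, where $\mathcal K$ is a product of copies of $\{0\}$ and $(-\infty,0]$, and set $J_w:=G'(w)$. Each scalar row $r$ belongs to a stage $i(r)$. The dynamics and path rows of stage $j$ form the set $I_j$ and have weight $m_r:=h$. Boundary rows have weight $m_r:=1$.

The state and control parts of a vector $v$ are $v^x$ and $v^u$. Put $v_{[r]}:=v^x_{i(r)}$ for boundary rows and $v_{[r]}:=v_{i(r)}$ otherwise. Each $G_r$ is a linear function plus a function of $w_{[r]}$. In particular, the factor $1/h$ appears neither in differences of Jacobians nor in Taylor remainders.

The maximum norm is written $\|\cdot\|$ for whole vectors and $|\cdot|$ for single stages. Derivatives are measured in the induced norms. We also use

$$\|v\|_h^2:=h\sum_i|v_i|^2+\max_i|v_i^x|^2 .$$

The projection of $G(w)$ onto $\mathcal K$ is $\bar G(w)$, and $\nu(w):=\|G(w)-\bar G(w)\|$ is the infeasibility.

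Fix a feasible point $w^*$ and a constant $L\ge1$, and let $J:=J_{w^*}$.

**Assumption 1 (Smoothness and stationarity).** For $\|w-w^*\|\le1/L$, the first three derivatives of $f_i,g_i,b_0,b_N$ are bounded by $L$. There are multipliers with $\|\lambda\|\le L$, satisfying $\lambda_r\ge0$ and $\lambda_rG_r(w^*)=0$ on inequality rows, such that

$$c^\top v=-\sum_r m_r\lambda_r(Jv)_r\quad\text{for all }v.\tag{2}$$

Inequality rows with $G_r(w^*)\le-1/L$ are inactive at all points and LP solutions considered below, so we delete them. Let $n_c$ be the number of remaining rows.

**Assumption 2 (Uniform linear independence).**

(a) For every $y$ there is $v$ with $Jv=y$ and $\|v\|\le L\|y\|$.

(b) For every $i<N$ and every $y$ there is $(\xi,\eta)$ with $g_i'(w_i^*)(\xi,\eta)=y$, $|\xi|\le Lh|y|$ and $|\eta|\le L|y|$.

**Assumption 3 (Uniform coercivity).** Let $\mathcal A_+$ consist of the equality rows and the rows with $\lambda_r\ge1/L$. With $Q(v):=\sum_rm_r\lambda_rG_r''(w^*)[v,v]$,

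$$Q(v)+L\sum_{r\in\mathcal A_+}m_r(Jv)_r^2\ \ge\ \|v\|_h^2/L\quad\text{for all }v.$$

A single smooth problem satisfies these assumptions for some $L$ whenever the linear independence constraint qualification and the strong second-order sufficient condition hold. Our estimates will not depend on $h$ or $N$. They therefore apply to any family of problems with a common $L$, under mesh refinement as well as for growing horizons.

For $h=1$, Assumption 2(b) follows from 2(a), so pure state constraints are allowed. For $h\to0$, it requires the path constraints to be regular with respect to the controls.

We repeatedly use the following consequence of the geometric series.

**(P)** If every $y$ has a preimage of norm at most $L\|y\|$ under a linear map $A$, and $\|A'-A\|\le1/(2L)$, then every $y$ has a preimage of norm at most $2L\|y\|$ under $A'$.

In particular, both parts of Assumption 2 hold with constant $2L$ at every $w$ with $\|w-w^*\|\le1/(2L^2)$.

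### 2.2 Outer Iterations

For a point $w$, a radius $\Delta$ and a perturbation $\delta$, the subproblem is

$$
\min_p\ c^\top p\quad\text{s.t.}\quad G(w)+\delta+J_wp\in\mathcal K,\quad\|p^u\|\le\Delta,\quad\|p^x\|\le\beta\Delta .\tag{3}
$$

The fixed factor $\beta\in(0,1]$ amounts to a choice of units for the states. Up to this choice, (3) is the parametric LP of FSLP with all variables of (1) in the trust-region.

For feasible $w$, let $\operatorname{pred}(w,\Delta)\ge0$ be the negative of the optimal value of (3) with $\delta=0$. FSLP accepts a new point $w^+$ only if it passes the *ratio test*

$$c^\top(w-w^+)\ge\sigma\operatorname{pred}(w,\Delta),\tag{4}$$

where $\sigma\in(0,1)$ is fixed.

**Definition 1 ($\Delta$-step).** Fix $K\ge2L^2$. A point $w^+$ is a *$\Delta$-step* from $w$ if, for some $\|\delta\|\le K\Delta^2$, there is a solution $p$ of (3) with

$$\|w^+-w-p\|\le K\Delta^2,\qquad\nu(w^+)\le K\Delta^2 .$$

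It is a *vertex step* if $p$ is a vertex of the feasible set of (3), as returned by the simplex method.

Plain SLP takes $\delta=0$ and $w^+=w+p$, which is a $\Delta$-step by Taylor's theorem.

### 2.3 Inner Iterations

The inner iterations of FSLP and AA($d$)-FSLP solve (3) with $\delta=G(y)-G(w)-J_w(y-w)$, where $y$ is the current inner iterate. They keep $\|y-w\|\le\Delta$, which AA($d$)-FSLP enforces by clipping. Hence $\|\delta\|\le L\Delta^2/2$, and every LP solution computed by either method gives a $\Delta$-step $w+p$. This includes the feasible fixed points of the inner iterations, and it requires no bound on the Anderson coefficients.

The following zero-order iteration restores feasibility at a rate independent of $h$ and $N$. Each of its steps is an LP.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\|w-w^*\|\le1/(2L^2)$ and $\Delta\le1/(12L^2)$, and let $p$ solve (3) with $\delta=0$. Set $y^0=w+p$ and $y^{l+1}=y^l+z^l$, where $z^l$ minimizes $\|z\|$ subject to $G(y^l)+J_wz\in\mathcal K$. Then*

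$$\nu(y^l)\le\tfrac12L\Delta^2(4L^2\Delta)^l .$$

*The iterates converge to a feasible point. All iterates and the limit are $\Delta$-steps.*

*Proof.* Taylor's theorem gives the bound for $l=0$, and (P) gives $\|z^l\|\le2L\nu(y^l)$. If the bound holds up to index $l$, then $\|y^{l+1}-y^0\|\le\sum_{t\le l}\|z^t\|\le2L^2\Delta^2\le\Delta$. Thus $G'$ differs from $J_w$ by at most $2L\Delta$ between $y^l$ and $y^{l+1}$, and

$$\nu(y^{l+1})\le2L\Delta\|z^l\|\le4L^2\Delta\,\nu(y^l).$$

All claims follow. ∎

## 3. Geometric Radius Schedule

This section proves the main result, which concerns the following algorithm.

> **Algorithm 1 (FSLP with a geometric schedule)**
>
> **Require:** a feasible $w^0$, $\beta\in(0,1]$, $M\ge1$, $\Delta_0>0$.
>
> For $k=0,1,2,\dots$
> 1. Compute a $\Delta_k$-step $w^{k+1}$ from $w^k$ and accept it.
> 2. Set $\Delta_{k+1}=\big(1-\frac1{16M}\big)\Delta_k$.

Assumptions 1–3 hold throughout. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $n,L,K$, and in particular not on $\beta$ or $M$.

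The three lemmas below concern a point $w=w^*+e$ with

$$\|e\|\le R:=M\Delta,\qquad\nu(w)\le2K\Delta^2 .\tag{5}$$

They assume that $\beta$ and

$$\mu:=\beta^{-3}(R+1/M)$$

are below a threshold that depends only on $n,L,K$.

Fix a stage $j<N$ and define the weights

$$\omega_i:=\exp(-\beta h|i-j|),\qquad\omega_r:=\omega_{i(r)} .$$

They satisfy $|\omega_{i+1}-\omega_i|\le2\beta h\omega_i$ and $\sum_rm_r\omega_r\le C/\beta$. Write $\omega v$ for the vector with stages $\omega_iv_i$. The difference $(J_w(\omega v))_r-\omega_r(J_wv)_r$ vanishes outside the dynamics rows. On a dynamics row of stage $i$, it is a component of $(\omega_{i+1}-\omega_i)v^x_{i+1}/h$, so

$$|(J_w(\omega v))_r-\omega_r(J_wv)_r|\le2\beta\omega_i|v^x_{i+1}| .\tag{6}$$

The same holds with $\sqrt\omega$ in place of $\omega$.

**Lemma 2 (Localized corrections).**

*(a) If $|y_r|\le\omega_r$ for all $r$, there is $z$ with $J_wz=y$ and $|z_i|\le2L\omega_i$ for all $i$.*

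*(b) If $|\xi|\le ht$ and $|\eta|\le t$, there is $z$ with $z_j=(\xi,\eta)$, all other controls zero, and $|z^x_i|\le Cht\omega_i$ for all $i$. Moreover, $J_wz$ vanishes on the dynamics rows of stage $j$, and $|(J_wz)_r|\le Cht\omega_r$ for $r\notin I_j$.*

*Proof.* By (6), the map $v\mapsto\big((J_w(\omega v))_r/\omega_r\big)_r$ differs from $J$ by at most $2\beta+LR$. Thus (P) gives (a). For (b), set

$$z_i^x=\omega_i\xi\quad(i\le j),\qquad z^x_i=\frac{\omega_i}{\omega_{j+1}}\big(\xi+hf_j'(w_j)(\xi,\eta)\big)\quad(i>j).$$

The dynamics rows of stage $j$ vanish by construction. The other bounds follow from $|\omega_{i+1}-\omega_i|\le2\beta h\omega_i$. ∎

We now localize the objective by changing the weights in (2). Let

$$\chi_r:=\beta^{-2}m_r\omega_r+\mathbf 1_{I_j}(r),\qquad V_j(v):=-\sum_r\chi_r\lambda_r(Jv)_r .$$

The first term of $\chi_r$ measures a time window around stage $j$. The second keeps stage $j$ visible when $h$ is small. Note that $V_j$ is linear and that $\sum_r\chi_r\le C\beta^{-3}$. We also define

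$$
\begin{aligned}
S_j&:=-\sum_r\chi_r\lambda_r\bar G_r(w),&\qquad Q_j&:=\sum_r\chi_r\lambda_rG_r''(w^*)[e,e],\\
E_j&:=\|\sqrt\omega\,e\|_h^2,& Y_j^2&:=|e_j|^2+\beta^{-2}E_j .
\end{aligned}
$$

Every term of $S_j$ is nonnegative.

**Lemma 3 (Localized growth).** *It holds that*

$$V_j(e)\ge\frac{Y_j^2}{8L}+\frac{S_j}2-C\mu R^2,\qquad S_j+Q_j\ge\frac{V_j(e)}2-C\mu R^2 .$$

*Proof.* Expand $G_r(w)$ to second order at $w^*$, and use $\lambda_rG_r(w^*)=0$ and (5). This gives

$$V_j(e)=S_j+\tfrac12Q_j+O\big(\beta^{-3}(\Delta^2+R^3)\big)=S_j+\tfrac12Q_j+O(\mu R^2).\tag{7}$$

To bound $Q_j$ from below, put

$$q_r:=\lambda_rG_r''(w^*)[e,e]+2L\,\mathbf 1_{\mathcal A_+}(r)\,(Je)_r^2 .$$

Assumption 3 applied to $\sqrt\omega\,e$, together with (6), yields

$$\sum_rm_r\omega_rq_r\ge(1/L-C\beta^2)E_j\ge E_j/(2L).\tag{8}$$

Next, apply Assumption 3 to the vector $z$ of Lemma 2(b), taken at $w^*$ with $\xi=0$, $\eta=e_j^u$ and $t=|\eta|$. The rows outside $I_j$ contribute at most $Ch^2|\eta|^2/\beta$. For the rows in $I_j$ we use $|z_j-e_j|=|e_j^x|\le\sqrt{E_j}$. Thus $(Jz)_r=(Je)_r+O(\sqrt{E_j})$ on the path rows, while $(Jz)_r=0$ on the dynamics rows. Division by $h$ gives

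$$\sum_{r\in I_j}q_r\ge\frac{|\eta|^2}L-\frac{Ch|\eta|^2}\beta-C\sqrt{E_j}\,|e_j|-CE_j\ge\frac{|e_j|^2}{2L}-\frac{CE_j}\beta .$$

The last step uses $h|\eta|^2\le E_j$, $|e_j|^2\le|\eta|^2+E_j$ and Young's inequality. Adding $\beta^{-2}$ times (8) shows that, for small $\beta$,

$$\sum_r\chi_rq_r\ge Y_j^2/(4L).$$

For $r\in\mathcal A_+$ we have $G_r(w^*)=0$, and hence $(Je)_r=\bar G_r(w)+O(R^2)$. On equality rows, $\bar G_r(w)=0$. On the other rows of $\mathcal A_+$, we have $|\bar G_r(w)|\le LR$ and $\lambda_r\ge1/L$. In both cases,

$$(Je)_r^2\le CR\,|\lambda_r\bar G_r(w)|+CR^4 .$$

Since $R$ is small, it follows that

$$Q_j\ge Y_j^2/(4L)-S_j/2-C\mu R^2 .$$

This inequality and (7) give both claims. ∎

The next lemma is the central step. Although the LP minimizes only $c^\top p$, its solutions are nearly as good for every $V_j$ as a short step towards $w^*$.

**Lemma 4 (Localized descent).** *Suppose also that $Y_i\le R/4$ for all $i<N$, and let $\|\delta\|\le K\Delta^2$. Then (3) has a solution, and every solution $p$ satisfies*

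$$V_j(p)\le-\frac{V_j(e)}{4M}+C(\sqrt\beta+\mu)\Delta R .$$

*Proof.* *Step 1: a comparison point.* The bounds on $Y_i$ imply $\|e^u\|\le R/4$ and $\|e^x\|\le\beta R/2$, where $Y_{N-1}$ is used for the last state. Let $\theta:=1/(2M)$. Since $G(w^*)-G(w)=-J_we+O(R^2)$, property (P) provides a vector $p'=-\theta e+O(\Delta R)$ with

$$G(w)+\delta+J_wp'=(1-\theta)\bar G(w)+\theta G(w^*)\in\mathcal K .\tag{9}$$

The term $O(\Delta R)$ is at most $\beta\Delta/4$, because $R\le\mu\beta^3$. Therefore $p'$ lies in the trust-region scaled by one half. In particular, (3) is feasible and has a solution.

By (9) and Taylor's theorem,

$$
\begin{aligned}
-\lambda_r(J_wp')_r&=\theta\lambda_r\bar G_r(w)+O(\Delta^2),\\
((J_w-J)p')_r&=-\theta G_r''(w^*)[e,e]+O(\Delta R^2).
\end{aligned}
$$

Summation and Lemma 3 give

$$V_j(p')=-\theta(S_j+Q_j)+O(\mu\Delta R)\le-\frac{V_j(e)}{4M}+C\mu\Delta R .\tag{10}$$

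*Step 2: a localized direction.* Let $v:=p'-p$, so that $\|v^u\|\le2\Delta$ and $\|v^x\|\le2\beta\Delta$. With $\zeta_r:=\chi_r/m_r>0$, we construct $z$ such that

$$(J_wz)_r=\zeta_r(J_wv)_r\quad\text{for all }r.\tag{11}$$

By Assumption 2(b) and (P), there is $(\xi,\eta)$ with

$$g_j'(w_j)(\xi,\eta)=g_j'(w_j)(v_j^x,0),\qquad|\xi|\le Ch\beta\Delta,\qquad|\eta|\le C\beta\Delta .$$

Let $z'$ be the vector of Lemma 2(b) for the pair $(\xi,v_j^u+\eta)$ and $t=C\Delta$. Then $J_wz'$ and $J_wv$ agree on $I_j$. On the path rows this is the choice of $(\xi,\eta)$, and on the dynamics rows both vanish.

By (6) and Lemma 2(b), the vector $\beta^{-2}\omega v+z'/h$ satisfies (11) up to a residual of size $C\Delta\omega_r$. Removing this residual with Lemma 2(a), we obtain

$$z=\beta^{-2}\omega v+h^{-1}\iota_j(v_j^u+\eta)+s,\qquad|s_i|\le C\Delta\omega_i,\tag{12}$$

where $\iota_j$ places a vector in the control of stage $j$.

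*Step 3: $z$ is a feasible direction at $p$.* Both $p$ and $p'$ are feasible for (3). Hence $J_wv$ vanishes on the equality rows and is nonpositive on the inequality rows active at $p$. By (11), the same holds for $J_wz$.

Now let a component of $p_i$ lie on the boundary of the trust-region. Since $p'$ lies in the half-size region, the corresponding component of $v$ points inward. Its magnitude is at least $\beta\Delta/2$ for a state and at least $\Delta/2$ for a control. The first term of (12) therefore points inward with magnitude at least $\omega_i\Delta/(2\beta)$, which dominates $s_i$ for small $\beta$. If the second term is present, it also points inward, because $|\eta|<\Delta/2$.

Thus $p+tz$ is feasible for small $t>0$, and optimality of $p$ gives $c^\top z\ge0$.

*Step 4: the cost of $z$.* By (2) and (11),

$$c^\top z=V_j(v)+\sum_rm_r\lambda_r\big((J_w-J)(z-\zeta_rv)\big)_r .$$

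Row $r$ of $J_w-J$ acts only on the block $[r]$ and has norm at most $L|e_{[r]}|$. By (12),

$$(z-\zeta_rv)_{[r]}=\begin{cases}s_{[r]},&r\notin I_j,\\ s_j+h^{-1}(-v_j^x,\eta),&r\in I_j .\end{cases}$$

The Cauchy–Schwarz inequality and $\sqrt{E_j}\le\beta R$ now give

$$
\begin{aligned}
|c^\top z-V_j(v)|&\le C\Delta\sum_rm_r\omega_r|e_{[r]}|+C\beta\Delta|e_j|\\
&\le C\Delta\sqrt{E_j/\beta}+C\beta\Delta R\ \le\ C\sqrt\beta\,\Delta R .
\end{aligned}
$$

Hence $V_j(p)\le V_j(p')+C\sqrt\beta\,\Delta R$, and (10) completes the proof. ∎

**Theorem 1 (Mesh- and horizon-independent convergence).** *Let Assumptions 1–3 hold. There is $a>0$, depending only on $n,L,K$, with the following property. Let*

$$\beta\le a,\qquad1/M\le a\beta^3,\qquad R_0:=M\Delta_0\le a\beta^3,$$

*and let $w^0$ be feasible with*

$$\|w^0-w^*\|^2+\max_r|\lambda_rG_r(w^0)|\le a\beta^3R_0^2 .\tag{13}$$

*Then Algorithm 1 is well defined, and every sequence it can generate satisfies*

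$$\|w^k-w^*\|\le R_k:=R_0\Big(1-\frac1{16M}\Big)^k,\qquad|c^\top(w^k-w^*)|\le CTR_k^2 .$$

Since $|\lambda_rG_r(w^0)|\le L^2\|w^0-w^*\|$, condition (13) holds for all feasible points in a ball whose radius is independent of $h$ and $N$.

*Proof.* We have $R_k=M\Delta_k$ and $\mu\le2a$ in every iteration. Let $\kappa:=1/(256L)$. We prove by induction that each iterate satisfies (5), with $\Delta=\Delta_k$, and

$$V_j(e)\le\kappa R^2\quad\text{for all }j<N.\tag{14}$$

For $k=0$, we have $\lambda_r(Je)_r=\lambda_rG_r(w^0)+O(\|e\|^2)$. Hence (13) gives $V_j(e)\le CaR_0^2$, and both (5) and (14) hold for small $a$.

Suppose that they hold at $w=w^k$. For small $a$, Lemma 3 gives

$$Y_j^2\le16L\kappa R^2=R^2/16,\qquad S_j\le4\kappa R^2 .\tag{15}$$

Thus Lemma 4 applies, and a $\Delta$-step exists. Write any such step as $w^{k+1}=w+p+t$ with $\|t\|\le K\Delta^2$.

We claim that $\|Jt\|\le C\Delta^2$. This is immediate outside the dynamics rows. On a dynamics row,

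$$(Jt)_r=G_r(w^{k+1})-G_r(w+p)+O(\|t\|),$$

and both constraint values are $O(\Delta^2)$. The claim follows, and so $V_j(t)=O(\mu\Delta R)$.

By linearity of $V_j$, Lemma 4 and (14),

$$
\begin{aligned}
V_j(w^{k+1}-w^*)&\le\Big(1-\frac1{4M}\Big)\kappa R^2+C(\sqrt\beta+\mu)\frac{R^2}M\\
&\le\Big(1-\frac1{8M}\Big)\kappa R^2\ \le\ \kappa R_{k+1}^2
\end{aligned}
$$

for small $a$. Moreover, (15) implies $\|e\|\le R/2$, so

$$\|w^{k+1}-w^*\|\le R/2+2\Delta\le R_{k+1},\qquad\nu(w^{k+1})\le K\Delta_k^2\le2K\Delta_{k+1}^2 .$$

This completes the induction.

Finally, every row has $\chi_r\ge1$ for some choice of $j$. Thus (15) gives $|\lambda_r\bar G_r(w)|\le CR^2$, and hence $|\lambda_r(Je)_r|\le CR^2$. The bound on the objective follows from (2) and $\sum_rm_r\le CT$. ∎

**Corollary 1 (Number of evaluations).** *In Theorem 1, let the inner iterations of Lemma 1 be run until $\nu\le\tau$. For small $\varepsilon$ and $\tau$, an iterate with $\|w^k-w^*\|\le\varepsilon$ is found using $O(\log\frac1\varepsilon)$ Jacobian evaluations and*

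$$O\Big(\log\frac1\varepsilon+\log\frac1\tau\,\log\log\frac1\varepsilon\Big)$$

*constraint evaluations and LP solves. Here the constants depend also on $M$, but not on $h$ or $N$.*

*Proof.* At most $\lceil16M\log(1/\varepsilon)\rceil$ outer iterations are needed. For small $a$ we have $4L^2\Delta_k\le\exp(-1-k/(16M))$. By Lemma 1, iteration $k$ therefore needs at most $1+\log(1/\tau)/(1+k/(16M))$ inner iterations. Summing over $k$ gives the claim. ∎

## 4. The Ratio Test in the Under Determined Case

This section shows that no radius rule gives a uniform local rate when the test (4) is imposed. A solution is under determined if it has fewer active constraints than variables. We consider the case in which the difference is proportional to $N$. Constants in this section may also depend on $\beta$ and $\gamma$.

**Theorem 2 (Lower bound).** *Let Assumptions 1–3 hold, let $n_w-n_c\ge\gamma N$ with $\gamma>0$, and let $\beta\in(0,1]$. There is $a'>0$, depending only on $n,L,K,\beta,\gamma$, with the following property. For every $0<\varepsilon\le a'/\sqrt N$ there is a point $w^0$ with*

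$$G(w^0)=G(w^*),\qquad2\varepsilon\le\|w^0-w^*\|\le4\varepsilon,$$

*such that every sequence of feasible vertex steps $w^1,\dots,w^k$ from $w^0$, with arbitrary radii $\Delta_l\le a'$ and $\|w^k-w^*\|\le\varepsilon$, obeys these bounds:*

*(i) if $c^\top w^l\le c^\top w^0$ for all $l\le k$, then $k\ge a'\sqrt N$;*

*(ii) if every step passes the ratio test (4), then $k\ge a'\sigma N$.*

*Proof.* *Growth.* For feasible $w=w^*+e$, put $\Phi(w):=c^\top e$ and $S(w):=-\sum_rm_r\lambda_rG_r(w)\ge0$. Taylor's theorem and (2) give

$$\Phi(w)=S(w)+\tfrac12Q(e)+O(\|e\|\,\|e\|_h^2).\tag{16}$$

For $r\in\mathcal A_+$ we have $(Je)_r=G_r(w)+O(|e_{[r]}|^2)$ and $G_r(w)^2\le C\|e\|\,|\lambda_rG_r(w)|$. Assumption 3 therefore yields

$$Q(e)\ge\|e\|_h^2/L-C\|e\|\big(S(w)+\|e\|_h^2\big).$$

Consequently, whenever $\|e\|$ is below a constant,

$$\|e\|_h^2+S(w)\le C\Phi(w).\tag{17}$$

*The starting point.* The orthogonal projector onto $\ker J$ has trace at least $\gamma N$ and size $n_w\le2nN$. Hence one of its columns $z$ satisfies $\|z\|\ge\gamma/(2n)$ and $\sum_i|z_i|^2\le1$.

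Every stage lies in a block of $\lceil1/h\rceil$ consecutive stages, and some stage of that block has $|z_i|^2\le h$. Since $Jz=0$, the states vary over the block by at most $Lh\sum_{i\in\text{block}}|z_i|\le L\sqrt{2h}$. Thus $\|z\|_h^2\le Ch$.

Start the iteration of Lemma 1 from $w^*+3\varepsilon z/\|z\|$, with $w=w^*$, $\Delta=3\varepsilon$, and $\mathcal K$ replaced by the single point $G(w^*)$. The same estimates show that it converges to a point $w^0$ with $G(w^0)=G(w^*)$, after a total correction of size $O(\varepsilon^2)$. In particular, $2\varepsilon\le\|w^0-w^*\|\le4\varepsilon$.

The squared $h$-norm of the correction is at most $CT\varepsilon^4\le Ch\varepsilon^2$. As $S(w^0)=0$, equation (16) gives

$$\Phi_0:=\Phi(w^0)\le Ch\varepsilon^2 .\tag{18}$$

*Proof of (i).* Consider a step $s=w^{l+1}-w^l$ with radius $\Delta=\Delta_l$. It satisfies $\|s\|\le2\Delta\le2a'$. By induction, (17) applies at each iterate, and together with (18) it gives $\|w^l-w^*\|\le C\varepsilon$.

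A vertex of (3) has at least $n_w-n_c\ge\gamma N$ components on the boundary of the trust-region. The corresponding components of $s$ have magnitude at least $\beta\Delta/2$. Hence

$$T\Delta^2/C\le\|s\|_h^2\le C\Phi_0,\tag{19}$$

where the upper bound is (17) at both endpoints. Thus $\Delta_l\le C\varepsilon/\sqrt N$. Reaching accuracy $\varepsilon$ requires $\sum_{l<k}\Delta_l\ge\varepsilon/2$, which proves (i).

*Proof of (ii).* The test makes the objective nonincreasing, so the preceding estimates apply. Write $w=w^l$ and $G(w+s)=G(w)+J_ws+\rho$, where

$$\rho_r=\tfrac12G_r''(w^*)[s,s]+O(\varepsilon\Delta^2).$$

By (P), there is $y$ with $J_wy=\rho/2$ and $\|y\|\le C\Delta^2$. The vector $s/2+y$ lies in the trust-region, and

$$G(w)+J_w(s/2+y)=\tfrac12\big(G(w)+G(w+s)\big)\in\mathcal K .$$

It is therefore feasible for (3) with $\delta=0$. Using $c^\top s\le0$ and (2), we get

$$\operatorname{pred}(w,\Delta)\ge-c^\top y\ge\tfrac14Q(s)-CT\varepsilon\Delta^2 .$$

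For $r\in\mathcal A_+$ we have $(Js)_r=G_r(w+s)-G_r(w)+O(\varepsilon\Delta)$. The difference of the constraint values vanishes on equality rows. On the other rows of $\mathcal A_+$, it is bounded both by $C\Delta$ and by $L\lambda_r(|G_r(w)|+|G_r(w+s)|)$. By (17),

$$\sum_{r\in\mathcal A_+}m_r(Js)_r^2\le C\Delta\Phi_0+CT\varepsilon^2\Delta^2 .$$

For small $a'$, Assumption 3 and (19) now imply

$$\operatorname{pred}(w^l,\Delta_l)\ge T\Delta_l^2/C-C\Delta_l\Phi_0 .\tag{20}$$

Let $k'\le k$ be the first index with $D:=\sum_{l<k'}\Delta_l\ge\varepsilon/2$. Then $D\le1$. By (4) and (17), the predicted reductions sum to at most $\Phi_0/\sigma$. Summing (20) gives

$$T\sum_{l<k'}\Delta_l^2\le C\Phi_0/\sigma .$$

The Cauchy–Schwarz inequality and (18) yield

$$\frac{\varepsilon^2}4\le D^2\le k'\sum_{l<k'}\Delta_l^2\le\frac{Ck'\varepsilon^2}{\sigma N},$$

which proves (ii). ∎

**Remark 1.** Part (ii) applies to FSLP and to AA($d$)-FSLP for every $d$, when the inner iterations are run to a fixed point with a simplex solver. Rejected steps are not counted. Part (i) also covers nonmonotone acceptance rules of the type of Grippo et al. (1986), since these stay in the initial level set.

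**Remark 2.** The point $w^0$ of Theorem 2 satisfies (13) with $R_0=4\varepsilon/\sqrt{a\beta^3}$. For $\beta,M$ as in Theorem 1 and small $\varepsilon$, Algorithm 1 thus reaches accuracy $\varepsilon$ from the same point in a number of steps bounded independently of $N$ and $\varepsilon$.

## 5. Examples

We first verify the assumptions for a time-optimal motion problem. We then show that the linear rate of Theorem 1 cannot be replaced by a superlinear one.

### 5.1 Time-optimal motion with a speed bound

Kiessling et al. (2023) identify a Euclidean speed bound as a cause of under determined solutions. Its simplest instance is a planar point with position $q_i$, travel time $\tau_i$ and time-scaled velocity $u_i$. With $h=1/N$ and $N\ge2$, the problem is

$$
\begin{aligned}
\min\ \ &\tau_0\\
\text{s.t.}\ \ &(q_{i+1}-q_i)/h-u_i=0,\quad(\tau_{i+1}-\tau_i)/h=0,\quad u_i^\top u_i-\tau_i^2\le0,\\
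&q_0=0,\quad q_N-(1,0)=0,\quad\tau_0\ge0 .
\end{aligned}
$$

The solution has $u_i=(1,0)$ and $\tau_i=1$, so the last constraint is deleted. Summation by parts verifies (2) with these nonzero multipliers:

- $1$ on the dynamics of the first position coordinate;
- $1-(i+1)h$ on the dynamics of $\tau$;
- $1/2$ on each speed bound;
- $1$ and $-1$ on the first coordinates of the initial and terminal conditions.

For Assumption 2(a), given $y$, set $v_0^\tau=-\sum_rm_r\lambda_ry_r$. The rows for $\tau$ determine all $v_i^\tau$, and the speed rows then determine the first control components. The initial and dynamics rows determine the positions. A constant second control component meets the second terminal row, and the first terminal row holds by (2). All these quantities are $O(\|y\|)$. Assumption 2(b) holds with $\xi=0$ and $\eta=(y/2,0)$.

For $L\ge2$, all rows belong to $\mathcal A_+$, and

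$$Q(v)=h\sum_{i<N}\big((v_i^u)^\top v_i^u-(v_i^\tau)^2\big).$$

Let $Z:=\sum_rm_r(Jv)_r^2$. Identity (2) and summation of the dynamics give $(v_i^\tau)^2\le CZ$ and $|v_i^q|^2\le C\big(Z+h\sum_l|v_l^u|^2\big)$, with an absolute constant $C$. Hence Assumption 3 holds with $L$ independent of $N$.

Finally, $n_w-n_c=(5N+3)-(4N+4)\ge N/2$. Both theorems therefore apply. Near the solution, a fixed reduction of the error can take $\Omega(N)$ iterations with the ratio test, while Algorithm 1 converges at the same guaranteed rate on every mesh.

### 5.2 Optimality of the linear rate

Consider the problem without states

$$\min\ h\sum_is_i\quad\text{s.t.}\quad t_i^2-s_i=0,\qquad0\le i<N .$$

It satisfies Assumptions 1–3 uniformly, with $w^*=0$. Start from the feasible point with $t_i=\rho i/N$, and take any feasible vertex steps of the form $w^+=w+p$ along which $|t_i|\le1/4$ and $\Delta_k\le1/4$.

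Feasibility forces $\delta_i=(p_i^t)^2\le\Delta_k^2$, so the trust-region bound on $s_i$ is never active. Every step thus changes every $t_i$ by $\pm\Delta_k$. After $k$ steps, at least $2^{-k}N$ stages have used the same sequence of signs, and the differences between their values $t_i$ are unchanged. For $N\ge2^{k+1}$, one of these differences is at least $\rho2^{-k-1}$. Hence

$$\|w^k-w^*\|\ge\rho\,2^{-k-2}.$$

No choice of radii gives superlinear convergence uniformly in $N$.

## 6. Conclusion

This paper established a mesh- and horizon-independence principle for SLP and its feasible variants. With a geometric radius schedule, $O(\log(1/\varepsilon))$ outer iterations give accuracy $\varepsilon$ at every stage, and this order is optimal. With the ratio test, a fixed reduction of the error can require $\Omega(N)$ iterations on every uniformly regular problem with a proportional number of degrees of freedom. Faster inner iterations do not change this.

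The results are local, and the constants have been neither optimized nor examined numerically. Pure state constraints are covered on growing horizons but not under mesh refinement. This excludes the end-effector speed bound of the torque-controlled robot in Kiessling et al. (2023). That case remains open, as does an adaptive choice of $\beta$ and $M$ within a globally convergent method.
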